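\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\bj}{{\bm{j}}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Dn}{\mathbb{D}_n}
\newcommand{\Ind}{\mathbb{I}}

\begin{document}

\title{A Short Proof of Posterior Contraction for\\ Multivariate Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study Bayesian estimation of a regression function on $[0,1]^d$ that is nondecreasing in each coordinate. Wang and Ghosal showed that draws from a conjugate posterior on step functions, once projected onto the monotone step functions, contract in $\LL_1$ at the rate $n^{-1/(d+2)}$. We give a short, self-contained proof of their theorem. A single identity bounds the error of a projected draw by two sums, both linear in the masses of the cells. The first is small because all but its boundary terms cancel, and the second by the Cauchy--Schwarz inequality. The proof needs no concentration inequality for the cell counts, no consistency theory for the error variance, and no decomposition of the grid into chains. It gives an explicit bound for every sample size, weakens one hypothesis, and removes the growth restriction on the number of cells. The consistency of the associated fixed-grid test for monotonicity follows from the same identity.

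\medskip\noindent
{\bf Keywords:} Multivariate isotonic regression; Projection-posterior; Contraction rate; Test for monotonicity.
\end{abstract}

\section{Introduction}

Monotonicity is one of the oldest substitutes for smoothness in nonparametric regression; the classical theory is collected in Robertson et al.\ \cite{RWD}. Rates of convergence with several predictors are much more recent. Han et al.\ \cite{HWCS} analyzed the least squares estimator in general dimension. Fokianos et al.\ \cite{FLN} attained the $\LL_1$-rate $n^{-1/(d+2)}$ with an estimator built from averages over rectangles. Deng and Zhang \cite{DZ} proved risk bounds for such estimators, together with minimax lower bounds.

On the Bayesian side, it is convenient to compute the posterior without the constraint and then map each draw to a nearest monotone function. Lin and Dunson \cite{LD} did this with a Gaussian process prior. Chakraborty and Ghosal \cite{CG} used step functions with normal heights and obtained the rate $n^{-1/3}$ for one predictor. The main theorem of Wang and Ghosal \cite[Theorem 3.1]{WG} extends this to $d$ predictors, and \cite{WGd} gives an analog for densities.

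The proof in \cite{WG}, which is the only one we know, passes through two step approximations of the truth, one of them depending on the design. It bounds the posterior variance and bias separately, and relies on three lemmas. The first controls the largest cell count by large deviations. The second bounds the approximation error by splitting the grid into diagonal chains and counting them. The third, and longest, uses the other two to prove that the estimate of the error variance and its posterior are consistent.

In this paper we prove the theorem without these lemmas. We compare a posterior draw directly with the values of the true function at the upper corners of the cells. The resulting bound is linear in the cell masses, so the approximation error involves only their expectations, and the largest cell count never appears. What remains of that error is the difference between the sums of one function over a grid and over a translate of the grid, and the common terms cancel. Finally, the error variance only has to be bounded in probability. For the standard estimate, this is seen by deleting a negative term from its definition.

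Several ingredients are borrowed. The triangle inequality for projections, and the use of moments with the Cauchy--Schwarz and Markov inequalities, are as in \cite{CG,WG}. The approximation bound itself is known. It is proved through diagonals in Kunsch \cite[Theorem 2.1]{Kunsch}, following Papageorgiou \cite{Pap}, and a bound of the same kind is used in \cite{FLN}. Our derivation is the textbook proof that a monotone function is Riemann integrable, carried out in $d$ dimensions. We also use a standard leave-one-out argument for an inverse moment that is familiar from partitioning estimates \cite[Chapter 4]{GKKW}.

Section~\ref{sec:setup} describes the model and the posterior. Section~\ref{sec:main} states the theorem and two consequences, which are proved in Section~\ref{sec:proofs}. The appendix contains the bound on the error variance.

\section{Setup, prior and posterior}\label{sec:setup}

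Write $\bx\preceq\bx'$ if $x_k\le x_k'$ for all $k$. Let $\cM$ be the class of $f:[0,1]^d\to\mathbb{R}$ such that $\bx\preceq\bx'$ implies $f(\bx)\le f(\bx')$. Each such $f$ is bounded, since it lies between $f(\bm 0)$ and $f(\bm 1)$. We write $\|\cdot\|_{1,\mu}$ for the $\LL_1(\mu)$-norm, $\lambda$ for Lebesgue measure and $\Ind$ for an indicator. Functions are taken to be measurable for the measures against which they are integrated.

The data $\Dn$ are $n$ pairs $(\bX_i,Y_i)$ with $\bX_i\in[0,1]^d$ and
\[
Y_i=f_0(\bX_i)+\varepsilon_i .
\]
Let $G_n$ be the empirical distribution of the predictors. For a deterministic integer $J=J_n\ge1$, cut each axis into $[0,1/J],(1/J,2/J],\ldots,(1-1/J,1]$. The products of these intervals are the cells $I_\bj$, $\bj\in\{1,\ldots,J\}^d$. Let $N_\bj$ be the number of predictors in $I_\bj$. Let $\mathcal F_J$ consist of the functions $f=\sum_\bj\theta_\bj\Ind_{I_\bj}$, and put $\cM_J=\mathcal F_J\cap\cM$.

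The working model has $\mathrm N(0,\sigma^2)$ errors. Given $\sigma$, the heights $\theta_\bj$ have independent $\mathrm N(\zeta_\bj,\sigma^2/\tau_\bj)$ priors; our $\tau_\bj$ is the $\lambda_\bj^{-2}$ of \cite{WG}. The assumptions are those of \cite{WG}.

\begin{assumption}[Design]\label{a:design}
Either the predictors are deterministic and $\max_\bj N_\bj=O(n/J^d)$, or they are i.i.d.\ from a distribution $G$ with a bounded density $g$.
\end{assumption}

\begin{assumption}[Data]\label{a:data}
The function $f_0$ belongs to $\cM$. The errors are i.i.d.\ and independent of the predictors, with mean zero and finite variance $\sigma_0^2$.
\end{assumption}

\begin{assumption}[Prior]\label{a:prior}
There is a constant $K\ge1$ such that $|\zeta_\bj|\le K$ and $K^{-1}\le\tau_\bj\le K$ for all $\bj$ and $n$.
\end{assumption}

Under Assumption~\ref{a:data}, we enlarge $K$ so that also $|f_0|\le K$. Put $m_\bj=N_\bj+\tau_\bj$. By conjugacy, a draw $f$ from the unrestricted posterior has heights
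\begin{equation}\label{draw}
\theta_\bj=\frac{1}{m_\bj}\Big(\sum_{i:\bX_i\in I_\bj}Y_i+\tau_\bj\zeta_\bj\Big)+\frac{\sigma Z_\bj}{\sqrt{m_\bj}},
\end{equation}
where the $Z_\bj$ are i.i.d.\ standard normal and independent of $(\Dn,\sigma)$. This formula also holds for empty cells.

In \eqref{draw}, $\sigma$ is a known value, an estimate, or a draw from its own posterior. The two standard choices are the marginal maximum likelihood estimate
\begin{equation}\label{mmle}
\hat\sigma_n^2=\frac1n\sum_\bj\sum_{i:\bX_i\in I_\bj}(Y_i-\zeta_\bj)^2
-\frac1n\sum_\bj\frac1{m_\bj}\Big\{\sum_{i:\bX_i\in I_\bj}(Y_i-\zeta_\bj)\Big\}^2
\end{equation}
and, under an inverse-gamma prior $\mathrm{IG}(\beta_1,\beta_2)$ with $\beta_1,\beta_2>0$, the posterior
\begin{equation}\label{ig}
\sigma^2\mid\Dn\sim\mathrm{IG}(\beta_1+n/2,\ \beta_2+n\hat\sigma_n^2/2).
\end{equation}

We use $\E_0$ for expectation over the data, and $\P$ and $\E$ for the joint law of the data, $\sigma$ and the $Z_\bj$. Thus $\E_0\Pi(\,\cdot\mid\Dn)=\P(\cdot)$, where $\Pi(\,\cdot\mid\Dn)$ is the posterior. We say that $\sigma$ is \emph{bounded in probability} if $\lim_{s\to\infty}\limsup_{n}\P(\sigma>s)=0$. This clearly holds in each case allowed in \cite{WG}: $\sigma$ is known, is estimated consistently, or has a consistent posterior. Under Assumptions~\ref{a:data} and~\ref{a:prior}, it always holds for \eqref{mmle} and \eqref{ig}; see Lemma~\ref{lem:sigma}.

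Let $G^*$ be a probability measure on $[0,1]^d$, which may depend on $n$ and the predictors. The \emph{projection-posterior} is the conditional law, given $\Dn$, of a minimizer $f^*$ of $\|f-h\|_{1,G^*}$ over $h\in\cM_J$. A minimizer exists because the problem is a feasible linear program that is bounded below. Any measurable choice of minimizer is allowed.

\section{Main results}\label{sec:main}

Throughout, $\epsilon_n=\max\{\sqrt{J^d/n},\,J^{-1}\}$. The following result contains Theorem 3.1 of \cite{WG}.

\begin{theorem}\label{thm:main}
Let Assumptions {\rm\ref{a:data}} and {\rm\ref{a:prior}} hold, and suppose that for constants $A$ and $B$,
\begin{equation}\label{cond}
\max_\bj\E\, G^*(I_\bj)\le\frac{A}{J^d},\qquad
\E\sum_\bj\frac{G^*(I_\bj)}{N_\bj+1}\le\frac{BJ^d}{n}.
\end{equation}
Then for every $n$ and every $s>0$, with $c_s=(\sigma_0^2+4K^3+s^2)^{1/2}$,
\begin{equation}\label{finite}
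\E\big[\|f^*-f_0\|_{1,G^*}\Ind\{\sigma\le s\}\big]\le\frac{6AKd}{J}+2c_s\sqrt{\frac{BKJ^d}{n}}.
\end{equation}
If $\sigma$ is bounded in probability, it follows that
\begin{equation}\label{rate}
\E_0\Pi\big(\|f^*-f_0\|_{1,G^*}>M_n\epsilon_n\mid\Dn\big)\to0
\quad\text{for every }M_n\to\infty .
\end{equation}
The choice $J\asymp n^{1/(d+2)}$ gives $\epsilon_n\asymp n^{-1/(d+2)}$.

Under Assumption {\rm\ref{a:design}}, condition \eqref{cond} holds for $G^*=G_n$ with either design, and for $G^*=G$ with the random design.
\end{theorem}

\begin{remark}
In \cite{WG}, the first bound in \eqref{cond} is imposed on the larger quantity $\E\max_\bj G^*(I_\bj)$. For the random design, $J^d(\log n)/n\to0$ is also assumed there.
\end{remark}

\begin{remark}
No choice of $J$ gives $\epsilon_n$ a smaller order, because $\epsilon_n^{d+2}\ge(J^d/n)J^{-d}=1/n$. For the minimax lower bound we refer to \cite{DZ}, as does \cite{WG}. The choice $J\asymp n^{1/(2d+1)}$ in the arXiv statement of the theorem is a misprint. Indeed, $f_0(\bx)=x_1$ is at $\LL_1(\lambda)$-distance $1/(4J)$ from $\mathcal F_J$, so that choice cannot give the rate when $d\ge2$.
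\end{remark}

We record two consequences, corresponding to Corollary 3.2 and Theorem 3.3 of \cite{WG}. Neither is needed for Theorem~\ref{thm:main}. The first allows the projection to be computed with $G_n$ while the loss is measured with $\lambda$.

\begin{corollary}\label{cor}
Let Assumptions {\rm\ref{a:design}--\ref{a:prior}} hold with random predictors, $g\ge g_0>0$ and $J^d(\log n)/n\to0$. Let $\sigma$ be bounded in probability. Then the $\LL_1(G_n)$-projection $f^*$ satisfies \eqref{rate} with the norm $\|\cdot\|_{1,\lambda}$.
\end{corollary}

The second concerns testing. Let $\rho$ be the $\LL_1(G)$-distance. For $0<\alpha\le1$, let $\mathcal H(\alpha,L)$ be the class of functions $h$ with $|h|\le L$ and $|h(\bx)-h(\bx')|\le L\max_k|x_k-x_k'|^\alpha$.

\begin{theorem}\label{thm:test}
Let Assumptions {\rm\ref{a:design}--\ref{a:prior}} hold with random predictors, except that $f_0$ need not be monotone. Let $\sigma$ be bounded in probability, uniformly over $\mathcal H(\alpha,L)$ in part {\rm(iii)}. Take $J\asymp n^{1/(d+2)}$, $\gamma\in(0,1)$ and $\delta_n=M_nn^{-1/(d+2)}$, where $M_n\to\infty$ and $\delta_n\to0$. Then the test $\phi_n=\Ind\{\Pi(\rho(f,\cM_J)\le\delta_n\mid\Dn)<\gamma\}$ satisfies:
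\begin{enumerate}
\item[\rm(i)] $\E_0\phi_n\to0$ for every $f_0\in\cM$;
\item[\rm(ii)] $\E_0(1-\phi_n)\to0$ for every $f_0\in\LL_1(G)$ with $\rho(f_0,\cM)>0$;
\item[\rm(iii)] for every $C>1$, $\E_0(1-\phi_n)\to0$ uniformly over $f_0\in\mathcal H(\alpha,L)$ with $\rho(f_0,\cM)>2LJ^{-\alpha}+C\delta_n$.
\end{enumerate}
\end{theorem}

For $\alpha=1$, the term $2LJ^{-\alpha}$ is $o(\delta_n)$ and may be omitted. For $\alpha<1$ and slowly growing $M_n$, the separation has order $n^{-\alpha/(d+2)}$. Wang and Ghosal also study a second test, with a prior on $J$, which we do not treat here.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\|\cdot\|=\|\cdot\|_{1,G^*}$ and
\[
w_\bj=G^*(I_\bj),\qquad a_\bj=f_0((\bj-\bm1)/J),\qquad b_\bj=f_0(\bj/J),\qquad u=\sum_\bj b_\bj\Ind_{I_\bj}.
\]
By monotonicity, $u\in\cM_J$ and $a_\bj\le f_0\le b_\bj$ on $I_\bj$. Subtracting $b_\bj$ from \eqref{draw} gives
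\begin{equation}\label{identity}
\theta_\bj-b_\bj=\frac1{m_\bj}\sum_{i:\bX_i\in I_\bj}\{f_0(\bX_i)-b_\bj\}+\frac{W_\bj}{\sqrt{m_\bj}},
\end{equation}
where
\[
W_\bj=\frac{\sum_{i:\bX_i\in I_\bj}\varepsilon_i+\tau_\bj(\zeta_\bj-b_\bj)}{\sqrt{m_\bj}}+\sigma Z_\bj .
\]
The first term on the right of \eqref{identity} is at most $b_\bj-a_\bj$ in absolute value. So, with
\[
R=\sum_\bj w_\bj(b_\bj-a_\bj),\qquad T=\sum_\bj\frac{w_\bj|W_\bj|}{\sqrt{m_\bj}},
\]
we have $\|f-u\|\le R+T$ and $\|u-f_0\|\le R$. Since $\|f^*-f\|\le\|u-f\|$, the triangle inequality yields
\begin{equation}\label{path}
\|f^*-f_0\|\le2\|f-u\|+\|u-f_0\|\le3R+2T .
\end{equation}

\emph{The sum $R$.} The sums $\sum_\bj b_\bj$ and $\sum_\bj a_\bj$ add the values of $f_0(\cdot/J)$ over $\{1,\ldots,J\}^d$ and $\{0,\ldots,J-1\}^d$, respectively. After the common points cancel, each has $J^d-(J-1)^d\le dJ^{d-1}$ terms left, all bounded by $K$ in absolute value. Hence
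\begin{equation}\label{R}
\E R\le AJ^{-d}\sum_\bj(b_\bj-a_\bj)\le 2AKd/J .
\end{equation}

\emph{The sum $T$.} Integrating first over $Z_\bj$ and then over the errors, we get
\[
\E\big[W_\bj^2\,\Ind\{\sigma\le s\}\mid\bX_1,\ldots,\bX_n\big]
\le\frac{N_\bj\sigma_0^2+\tau_\bj^2(\zeta_\bj-b_\bj)^2}{m_\bj}+s^2\le c_s^2 .
\]
The $w_\bj$ and $m_\bj$ depend only on the predictors, $\sum_\bj w_\bj=1$, and $m_\bj\ge(N_\bj+1)/K$. The Cauchy--Schwarz inequality, used twice, therefore gives
\begin{equation}\label{T}
\E[T\,\Ind\{\sigma\le s\}]\le c_s\,\E\sum_\bj\frac{w_\bj}{\sqrt{m_\bj}}
\le c_s\Big(\E\sum_\bj\frac{w_\bj}{m_\bj}\Big)^{1/2}\le c_s\sqrt{\frac{BKJ^d}{n}} .
\end{equation}

Now \eqref{path}--\eqref{T} prove \eqref{finite}. By Markov's inequality, the left side of \eqref{rate} is at most
\[
\P(\sigma>s)+(6AKd+2c_s\sqrt{BK})/M_n .
\]
Let $n\to\infty$ and then $s\to\infty$ to obtain \eqref{rate}.

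\emph{The designs.} The first bound in \eqref{cond} is assumed for the deterministic design. For the random design, it holds because $\E G_n(I_\bj)=G(I_\bj)\le J^{-d}\sup g$. The second bound holds for $G_n$ because $G_n(I_\bj)/(N_\bj+1)\le1/n$.

To prove the second bound for $G$, draw one more independent point $\bX_{n+1}\sim G$. Let $L_i$ be the number of the $n+1$ points that lie in the cell of $\bX_i$. Each occupied cell contributes exactly $1$ to $\sum_{i}1/L_i$. By exchangeability,
\[
\E\sum_\bj\frac{G(I_\bj)}{N_\bj+1}=\E\frac1{L_{n+1}}=\frac1{n+1}\,\E\sum_{i=1}^{n+1}\frac1{L_i}\le\frac{J^d}{n+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A binomial variable $N$ satisfies the Chernoff bound $\P(N\le\E N/2)\le e^{-\E N/8}$; see \cite[Theorem 4.5]{MU}. So, outside an event of probability at most $J^d\exp\{-g_0n/(8J^d)\}\to0$, we have $\lambda(I_\bj)\le2G_n(I_\bj)/g_0$ for all $\bj$. Take $R$ and $T$ as above with $G^*=G_n$. The function $f^*-u$ is constant on cells and $\|f^*-u\|_{1,G_n}\le2(R+T)$. Outside the exceptional event, therefore,
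\[
\|f^*-f_0\|_{1,\lambda}\le4(R+T)/g_0+\|u-f_0\|_{1,\lambda}.
\]
The first term is $O_\P(\epsilon_n)$ by \eqref{R} and \eqref{T}. The second is at most $J^{-d}\sum_\bj(b_\bj-a_\bj)\le2Kd/J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Take $G^*=G$ and let $E_n=\{\rho(f,\cM_J)\le\delta_n\}$. Markov's inequality gives
\[
\E_0\phi_n\le\P(E_n^c)/(1-\gamma),\qquad \E_0(1-\phi_n)\le\P(E_n)/\gamma .
\]
For $f_0\in\cM$, we have $\rho(f,\cM_J)\le R+T=o_\P(\delta_n)$, which proves (i).

The identity \eqref{identity} and the bound \eqref{T} hold for any $f_0$ and any deterministic heights $b_\bj$ with $|b_\bj|\le K$, where $K$ may be enlarged to any fixed value. For such heights, $T=o_\P(\delta_n)$, and on $E_n$,
\begin{equation}\label{alt}
\rho(f_0,\cM)\le\delta_n+\rho(u,f_0)+S+T,\qquad
S=\sum_\bj\frac{G(I_\bj)}{m_\bj}\sum_{i:\bX_i\in I_\bj}|f_0(\bX_i)-b_\bj| ,
\end{equation}
where again $u=\sum_\bj b_\bj\Ind_{I_\bj}$.

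For (ii), fix $\eta>0$, choose a continuous $h$ with $\rho(h,f_0)<\eta$, and put $b_\bj=h(\bj/J)$. Then $\rho(u,f_0)<\eta$ for large $n$. Given which predictors fall in $I_\bj$, each of them has law $G(\cdot\mid I_\bj)$. Since $N_\bj\le m_\bj$, it follows that $\E S\le\rho(u,f_0)$. Also $\delta_n+T\to0$ in probability. Hence \eqref{alt} and Markov's inequality give $\limsup_n\P(E_n)\le4\eta/\rho(f_0,\cM)$. Now let $\eta\to0$.

For (iii), put $b_\bj=f_0(\bj/J)$. Then $\rho(u,f_0)$ and $S$ are both at most $LJ^{-\alpha}$. By \eqref{alt}, the event $E_n$ forces $T>(C-1)\delta_n$. By \eqref{T}, the probability of this tends to zero uniformly.
\end{proof}

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:sigma}
Let Assumption {\rm\ref{a:prior}} hold, let the errors be as in Assumption {\rm\ref{a:data}}, and let $|f_0|\le K$. If $\sigma^2$ is given by \eqref{mmle} or \eqref{ig}, then $\E\sigma^2$ is bounded uniformly in $n\ge4$, $J$, $f_0$ and the design. In particular, $\sigma$ is bounded in probability.
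\end{lemma}

\begin{proof}
Deleting the subtracted term in \eqref{mmle} gives
\[
\E\hat\sigma_n^2\le\sigma_0^2+\frac1n\sum_{i=1}^n\E(|f_0(\bX_i)|+K)^2\le\sigma_0^2+4K^2 .
\]
The mean of \eqref{ig} is $(2\beta_2+n\hat\sigma_n^2)/(2\beta_1+n-2)$, which is at most $\beta_2+2\hat\sigma_n^2$ for $n\ge4$.
\end{proof}

For random predictors, the same proof shows that $\sigma$ is bounded in probability at every fixed $f_0\in\LL_2(G)$.

\end{document}
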